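# Sparsity patterns of well-conditioned parametric linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the supports taken by the solution of the linear complementarity problem LCP$(q+td,M)$ as the real parameter $t$ varies. For fixed $d\ne0$ and $n\times n$ matrices with $\|M-I\|_2\le\delta<1$, the largest possible number is $2^k$ up to a factor $O(n^{7/2})$. Here $k$ is the largest number of zero entries of a vector $y$ with $\|y-d\|_2<\delta\|d\|_2$. Consequently, for symmetric positive definite matrices of condition number at most $\kappa$, the worst-case number of pivots of the Lemke algorithm with the all-ones covering vector is $2^{n(\kappa-1)^2/(\kappa+1)^2}$ up to such a factor. The same holds for the number of supports of optimal long-only Markowitz portfolios. We also show that the restricted isometry conditions used by Chen and Xiang to find sparse solutions allow $2^{\Omega(n)}$ supports, even when the solution at $t=0$ has one non-zero entry. For symmetric positive semi-definite matrices with well-conditioned small principal submatrices, we determine the exact exponent in terms of the sparsity.

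**Keywords** Linear complementarity problem · Sparse solution · Lemke algorithm · Condition number · Restricted isometry property

**Mathematics Subject Classification** 90C33 · 90C31 · 90C60

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, a solution of the linear complementarity problem LCP$(q,M)$ is a vector $x$ with
$$x\ge0,\qquad w:=Mx+q\ge0,\qquad x^Tw=0 .$$
Its support is $\{i:x_i>0\}$, and it is strictly complementary if $x+w>0$. We study how the support changes in the family
$$\mathrm{LCP}(q+td,M),\qquad t\in\mathbb R, \tag{1.1}$$
where $d\ne0$. The main case is $d=e$, the all-ones vector.

Chen and Xiang [2] studied sparse solutions, which minimize the number $\|x\|_0$ of non-zero entries. Their two-phase method finds one solution and then minimizes $e^Tx$ over the solution set. Its analysis uses the restricted isometry property (RIP) of Candès and Tao [1]. The RIP constant $\delta_m$ of a matrix $A$ is the least number such that
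$$(1-\delta_m)\|h\|_2^2\le\|Ah\|_2^2\le(1+\delta_m)\|h\|_2^2\qquad\text{whenever }\|h\|_0\le m .$$
The RIP is imposed on $M+M^T$ when $M$ is positive semi-definite [2, Theorem 4.1], and on $M$ when $M$ is column adequate [2, Theorem 4.2].

The family (1.1) enters [2] twice. Remark 2.2 there obtains solutions of small support from the Lemke algorithm, which follows (1.1) from large $t$ to $t=0$ for a covering vector $d>0$. Remark 3.1 there gives an example in which replacing $q$ by $q+te$ raises the sparsity from one to two.

The family is also tied to the two-phase method. Let $M$ be positive semi-definite, let $x^*$ solve LCP$(q,M)$, and let $x$ solve LCP$(q+te,M)$ with $t>0$. The usual monotonicity argument gives
$$0\ge(x-x^*)^T(w-w^*)\ge t\,e^T(x-x^*).$$
Hence the path ends at a least $\ell_1$ norm solution, and following it performs both phases at once. This leads to the question of how many supports lie on the path, and how far isometry conditions on $M$ can reduce their number.

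Exponentially long paths were constructed by Murty [10], by Fathi [5] for symmetric positive definite matrices, and by Mairal and Yu [8] for the Lasso. These constructions do not keep the condition number bounded. Short paths are known for special pairs $(M,d)$ [11], under a coherence condition [4], and for randomly perturbed data [7,13]. We know of no earlier result that determines the worst-case exponent as a function of the condition number.

We show that this exponent is the value of a sparse approximation problem. For $0<\delta<1$, let
$$k(d,\delta)=n-\min\{\|y\|_0:\ \|y-d\|_2<\delta\|d\|_2\}. \tag{1.2}$$
Let $B(d,\delta)$ be the largest number of distinct supports of solutions of (1.1), over all $q$ and all $M$ with $\|M-I\|_2\le\delta$. Our main result is that, for all $n$, all $d\neq0$ and all $\delta\in(0,1)$,
$$2^{k}\ \le\ B(d,\delta)\ \le\ 255\,n^2(k+2)^{3/2}\,2^{k},\qquad k=k(d,\delta). \tag{1.3}$$
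The upper bound does not require symmetry, and symmetric matrices give the lower bound.

Multiplying $M$ by a positive number does not change the supports, and every positive definite matrix has a positive multiple at distance less than one from $I$. A symmetric positive definite matrix has a positive multiple within $\delta=(\kappa-1)/(\kappa+1)$ of $I$ exactly when its condition number is at most $\kappa$. Since
$$k(e,\delta)=\lceil\delta^2n\rceil-1,$$
the exponent for $d=e$ is $n(\kappa-1)^2/(\kappa+1)^2$.

This applies to the Markowitz model [9], which motivates [2]:
$$\min\ \tfrac12x^TCx\qquad\text{s.t.}\quad e^Tx=1,\quad r^Tx=\rho,\quad x\ge0. \tag{1.4}$$
Here $C$ is the covariance matrix, $r$ the vector of expected returns, and $\rho$ the target return. The support of the optimal portfolio is the set of assets held, and the critical line algorithm visits these sets as $\rho$ varies. See [12] for the relation of that algorithm to the Lasso.

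In Sect. 2, we prove the upper bound in (1.3). In Sect. 3, we prove the lower bound and apply both bounds to the Lemke algorithm. In Sect. 4, we show that the RIP conditions of [2] allow exponentially many supports near a solution with one non-zero entry. We then give a condition on principal submatrices under which the exponent is proportional to the sparsity, and find the exact constant. In Sect. 5, we treat (1.4).

We write $\|\cdot\|$ for the Euclidean and spectral norms, $z^+$ for the componentwise positive part, and $e_1$ for the first unit vector. Positive definite matrices need not be symmetric. For such matrices, (1.1) has a unique solution [3], denoted by $x(t)$.

## 2 Well-conditioned matrix $M$

In this section $M=I+N$ with $\|N\|\le\delta$, where $0<\delta<1$, and $0<\|d\|\le1$. We put
$$k=k(d,\delta),\qquad L=\frac1{1-\delta},\qquad \Delta=\frac{\delta}{1-\delta^2},\qquad \eta=\frac{\Delta}{2(k+2)^{3/2}},\qquad \varepsilon=\frac1{7(k+2)^{3/2}} .$$

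By (1.2), $k$ is the largest size of an index set $K$ with $\|d_K\|<\delta\|d\|$, so $0\le k\le n-1$. The squares of the $k+1$ entries of $d$ of least absolute value sum to at least $\delta^2\|d\|^2$ and at most $(k+1)\|d\|^2/n$. Therefore
$$k+1\ge\delta^2n. \tag{2.1}$$

We use the standard change of variables $z(t)=x(t)-w(t)$. Then $x(t)=z(t)^+$ and
$$z(t)+Nz(t)^+=-q-td. \tag{2.2}$$
For $t\ne t'$, we call $g=(z(t)-z(t'))/(t'-t)$ a chord slope. Let $\sigma_i=1$ if $d_i\ge0$, and $\sigma_i=-1$ otherwise.

We shall cut the $t$-axis into polynomially many intervals, in each of which at most $k+1$ components of $z$ have a zero. Li and Singer [7] count sign patterns on short intervals in this way, using randomness to limit the number of components that change sign. Our intervals depend on the instance and need no randomness. Part (i) of the first lemma is a form of the Kantorovich inequality.

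**Lemma 2.1** *Let $g$ be a chord slope.*

(i) *$\|g\|\le L$ and $\|(1-\delta^2)g-d\|\le\delta\|d\|$. In particular, $z$ is continuous.*

(ii) *If $\|d\|=1$, then at most $k+1$ indices satisfy $\sigma_ig_i\le\eta$.*

*Proof* (i) The map $z\mapsto z^+$ is nonexpansive, so (2.2) gives $\|g-d\|\le\delta\|g\|$. This implies $\|g\|\le L$ and
$$\|(1-\delta^2)g-d\|^2=(1-\delta^2)\big(\|g-d\|^2-\delta^2\|g\|^2\big)+\delta^2\|d\|^2\le\delta^2\|d\|^2 .$$

(ii) Suppose that $K$ consists of $k+2$ such indices, and let $y=(1-\delta^2)g$. For $i\in K$ we have $|d_i|\le|d_i-y_i|+(1-\delta^2)\eta$. By (i),
$$\|d_K\|\le\delta\Big(1+\frac1{2(k+2)}\Big).$$
Every subset $K'\subset K$ of size $k+1$ has $\|d_{K'}\|^2\ge\delta^2$. Averaging over these subsets gives $\|d_K\|^2\ge\delta^2(1+\frac1{k+1})$. This is impossible, because $(1+\frac1{2(k+2)})^2<1+\frac1{k+1}$. □

Next we show that $k+2$ components can be small together only near one of $n-k-1$ parameter values.

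**Lemma 2.2** *Let $\|d\|=1$ and $k\le n-2$. There are real numbers $t_{k+2},\dots,t_n$ with the following property. If $|z_i(t)|\le\theta$ for at least $k+2$ indices $i$, then $\theta\ge\eta\min_j|t-t_j|$.*

*Proof* Let $\zeta_1(t)\le\dots\le\zeta_n(t)$ be the numbers $\sigma_iz_i(t)$ in increasing order. Fix $j\ge k+2$ and $t<t'$. At least $j$ indices satisfy $\sigma_iz_i(t)\le\zeta_j(t)$. By Lemma 2.1(ii), at least $j-k-1$ of them satisfy $\sigma_iz_i(t')<\sigma_iz_i(t)-\eta(t'-t)$. Hence
$$\zeta_{j-k-1}(t')\le\zeta_j(t)-\eta(t'-t). \tag{2.3}$$

Put $f_j(t)=\max\{\zeta_j(t),-\zeta_{j-k-1}(t)\}$, which is nonnegative. From (2.3),
$$\eta|t-t'|\le f_j(t)+f_j(t')\qquad\text{for all }t,t'.$$
Thus $t_j:=\sup_t\,(t-f_j(t)/\eta)$ is finite and is at most $t'+f_j(t')/\eta$ for every $t'$. It follows that $f_j(t)\ge\eta|t-t_j|$ for every $t$.

If $k+2$ components of $z(t)$ lie in $[-\theta,\theta]$, then so do $k+2$ consecutive numbers $\zeta_{j-k-1}(t),\dots,\zeta_j(t)$. For this $j$ we have $\theta\ge f_j(t)\ge\eta|t-t_j|$. □

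The path may change support at arbitrarily small distances from these values, so a uniform grid does not suffice. We use a monotone function that treats all scales together.

Fix $t_0$, and let $a=z(t_0)$ and $c=d/(1-\delta^2)$. Let $\pi$ and $\pi_i$ be the projections of $\mathbb R$ onto $[-L,L]$ and $[c_i-2\Delta,c_i+2\Delta]$, respectively. For $\tau>0$, define
$$V(\tau)=\sum_{i=1}^n\operatorname{sgn}(a_i)\Big(\pi(a_i/\tau)+\frac{\pi_i(a_i/\tau)}{\Delta}\Big). \tag{2.4}$$
Each of the $2n$ terms is continuous and nonincreasing in $\tau$, and $\sup V-\inf V\le n(L+4)$. Hence at most $n(L+4)/\varepsilon$ points cut $(0,\infty)$ into relatively closed intervals on each of which $V$ varies by at most $\varepsilon$.

**Lemma 2.3** *If $|V(\tau)-V(\tau')|\le\varepsilon$ and $z_i(t_0+\tau')=0$, then $|z_i(t_0+\tau)|\le\frac67\eta\tau$.*

*Proof* Let $b=a/\tau$, and let $g$ be the chord slope between $t_0$ and $t_0+\tau$. Then $z(t_0+\tau)=\tau(b-g)$. Define $b'$ and $g'$ in the same way from $\tau'$. Since all terms of (2.4) are nonincreasing,
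$$\|\pi(b)-\pi(b')\|\le\varepsilon,\qquad|\pi_i(b_i)-\pi_i(b_i')|\le\Delta\varepsilon, \tag{2.5}$$
where $\pi$ acts componentwise.

The scalar function $\psi(u,v)=u^+-(u-v)^+$ is 1-Lipschitz in each variable, and $\psi(u,v)=\psi(\pi(u),v)$ when $|v|\le L$. By (2.2) and Lemma 2.1(i),
$$g+N\psi(\pi(b),g)=d=g'+N\psi(\pi(b'),g').$$
Therefore $\|g-g'\|\le\delta(\|g-g'\|+\varepsilon)$, and so
$$\|g-g'\|\le\frac{\delta\varepsilon}{1-\delta}\le2\Delta\varepsilon .$$

Since $z_i(t_0+\tau')=0$, we have $b_i'=g_i'$. By Lemma 2.1(i), this number lies in $[c_i-\Delta,c_i+\Delta]$. Now (2.5) and $\varepsilon<1$ show that $\pi_i(b_i)$ is an interior point of $[c_i-2\Delta,c_i+2\Delta]$. Thus $\pi_i(b_i)=b_i$ and $|b_i-b_i'|\le\Delta\varepsilon$. We obtain $|b_i-g_i|\le3\Delta\varepsilon=\frac67\eta$. □

**Theorem 2.1** *Let $\|M-I\|\le\delta$ with $0<\delta<1$, let $d\ne0$, and let $k=k(d,\delta)$. For every $q$, the solutions $x(t)$, $t\in\mathbb R$, have at most $255\,n^2(k+2)^{3/2}2^k$ distinct supports.*

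*Proof* By rescaling $t$, we may assume $\|d\|=1$. If $k=n-1$, the bound exceeds $2^n$, so let $k\le n-2$.

Cut $\mathbb R$ at each point $t_j$ of Lemma 2.2. For each $j$, also cut it at the points $t_j+\tau$, where $\tau$ runs over the cut points of (2.4) for $t_0=t_j$. Do the same to the left of $t_j$, after replacing $(t,d)$ by $(-t,-d)$. The number $P$ of cut points satisfies
$$P\le(n-k-1)\big(1+14n(L+4)(k+2)^{3/2}\big).$$
By (2.1), $(n-k-1)L\le(1+\delta)n\le2n$. Hence $P+1\le85n^2(k+2)^{3/2}$.

Let $W$ be one of the resulting open intervals, and fix $t\in W$. By Lemma 2.3, every component $z_i$ that has a zero in $W$ satisfies
$$|z_i(t)|\le\tfrac67\eta\min_j|t-t_j| .$$
The minimum is positive, so Lemma 2.2 allows at most $k+1$ such components. All other components have constant sign on $W$. Thus at most $2^{k+1}$ supports occur in $W$.

Including the cut points, there are at most $(P+1)2^{k+1}+P\le3(P+1)2^k$ supports. □

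## 3 Symmetric positive definite matrix $M$

For the lower bound, we make the components in a set $K$ almost stationary and then let them run through all sign patterns. The first lemma uses the doubling idea of Murty [10]; compare also [8]. Our version needs only an arbitrarily small perturbation of a given triangular matrix.

In the next two lemmas the sign $\pm$ is fixed. We use the plus sign in this section and the minus sign in Sect. 4.

**Lemma 3.1** *Let $U\in\mathbb R^{k\times k}$ be upper triangular with positive diagonal, and let $\gamma>0$. There are a matrix $E$ with $\|E\|\le\gamma$ and vectors $p>0$ and $v$ with the following property, where $G=U+E\pm E^T$. For each $J\subseteq\{1,\dots,k\}$ there is $t_J\in(0,1)$ such that LCP$(p+t_Jv,G)$ has a strictly complementary solution with support $J$.*

*Proof* For $k=1$, take $E=0$, $p=1$ and $v=-2$. For $k>1$, write
$$U=\begin{pmatrix}\alpha&u^T\\0&U'\end{pmatrix},$$
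and obtain $E',G',p',v'$ by induction from $U'$ and $\gamma/2$. For small $\mu>0$, put
$$E=\begin{pmatrix}0&0\\-\mu v'&E'\end{pmatrix},\qquad p=\begin{pmatrix}2\alpha/\mu\\p'\end{pmatrix},\qquad v=\begin{pmatrix}-4\alpha/\mu\\2v'\end{pmatrix}.$$

Let $x'$ be one of the $2^{k-1}$ solutions given by induction, with parameter $\tau\in(0,1)$. For $x=(\xi,x')$ and $t=(\tau+\mu\xi)/2$, we compute
$$Gx+p+tv=\begin{pmatrix}\omega-\alpha\xi\\G'x'+p'+\tau v'\end{pmatrix},\qquad\omega=(u\mp\mu v')^Tx'+\frac{2\alpha(1-\tau)}\mu .$$
For small $\mu$ we have $\omega>0$. Then both $\xi=0$ and $\xi=\omega/\alpha$ give strictly complementary solutions. Their parameters are $\tau/2$ and $1-\tau/2+O(\mu)$, which lie in $(0,1)$. One sufficiently small $\mu$ works for all $x'$ and gives $\|E\|\le\gamma$. □

Let $S,K$ be a partition of $\{1,\dots,n\}$ into nonempty sets, and list the indices of $S$ first. We say that $M$ has *property $(S,d)$* if, for every $\bar t>0$, there is a vector $q$ such that

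(a) $\bar x=(e_S,0)$ is a strictly complementary solution of LCP$(q,M)$;

(b) for each $J\subseteq K$ there is $t\in(0,\bar t)$ such that LCP$(q+td,M)$ has a strictly complementary solution with support $S\cup J$.

**Lemma 3.2** *Let $A$ be positive definite, and let $d=Ay$ with $y\ne0$ and $y_K=0$. Suppose that the Schur complement $U=A_{KK}-A_{KS}A_{SS}^{-1}A_{SK}$ is upper triangular. Then there are arbitrarily small matrices $F$ such that $M=A+F\pm F^T$ has property $(S,d)$.*

*Proof* The matrix $U$ is positive definite, so its diagonal is positive. Take $E,p,v,t_J$ from Lemma 3.1, with $E$ so small that $G$ is positive definite. For $\lambda>0$, put
$$F=\begin{pmatrix}0&0\\-\lambda vy_S^T/\|y\|^2&E\end{pmatrix}.$$
Since $F^Ty=0$, we have $My=d-(0,\lambda v)$.

The Schur complement $G_\lambda$ of $M_{SS}$ in $M$ tends to $G$ as $\lambda\to0$. The principal submatrices of $G$ are nonsingular, so strictly complementary solutions persist under small changes of $G$. Fix $\lambda$ so small that each LCP$(p+t_Jv,G_\lambda)$ has a strictly complementary solution $\xi^J$ with support $J$. The vector
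$$h^J=(-M_{SS}^{-1}M_{SK}\xi^J,\ \xi^J)$$
satisfies $Mh^J=(0,G_\lambda\xi^J)$.

For $\theta>0$, let
$$q=-M\bar x+\theta\lambda(0,p),\qquad x^J=\bar x+\theta(\lambda h^J-t_Jy).$$
Then (a) holds, and
$$Mx^J+q+\theta t_Jd=\theta\lambda\,(0,\ G_\lambda\xi^J+p+t_Jv).$$
Also $x^J_K=\theta\lambda\xi^J$. For sufficiently small $\theta<\bar t$, all $x_S^J$ are positive, which gives (b). □

**Theorem 3.1** *Let $0<\delta<1$, and let $K$ be a nonempty index set with $\|d_K\|<\delta\|d\|$ and complement $S$. There is a symmetric matrix $M$ with $\|M-I\|<\delta$ that has property $(S,d)$. Consequently, (1.3) holds.*

*Proof* We may assume $\|d\|=1$. Let $\beta=\|d_K\|$ and $\alpha=\|d_S\|^2=1-\beta^2$, and define
$$A=\begin{pmatrix}\alpha I&d_Sd_K^T\\d_Kd_S^T&I+d_Kd_K^T\end{pmatrix}.$$
If $\beta=0$, then $A=I$. Otherwise, the plane with orthonormal basis $(d_S/\sqrt\alpha,0)$, $(0,d_K/\beta)$ is invariant under $A-I$, which acts on it as
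$$\beta\begin{pmatrix}-\beta&\sqrt\alpha\\\sqrt\alpha&\beta\end{pmatrix}.$$
This is $\beta$ times an orthogonal matrix. On the orthogonal complement, each eigenvalue of $A-I$ is $-\beta^2$ or $0$. Thus $\|A-I\|=\beta<\delta$.

We have $A(d_S/\alpha,0)=d$, and the Schur complement of $A_{SS}$ is $I$. Lemma 3.2 with the plus sign gives $M$.

Taking $|K|=k(d,\delta)$ proves the lower bound in (1.3), which is trivial if $k(d,\delta)=0$. The upper bound is Theorem 2.1. □

**Corollary 3.1** *Fix a covering vector $d>0$ and a number $\kappa>1$. Let $\delta=(\kappa-1)/(\kappa+1)$ and $k=k(d,\delta)$. Over all $q$ and all symmetric positive definite $M$ of condition number at most $\kappa$, the largest number of pivots of the Lemke algorithm with the lexicographic rule lies between*
$$2^k\qquad\text{and}\qquad255\,n^2(k+2)^{3/2}2^k .$$
*Moreover, $k\ge\lceil\delta^2n\rceil-1$, with equality for $d=e$.*

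*Proof* The lexicographic rule runs the algorithm on a nondegenerate perturbation of $q$ [3, Chap. 4]. For nondegenerate data, each pivot ends one edge of the path, the first edge being the primary ray. Interior points of different edges are solutions of (1.1) with different supports. Theorem 2.1 therefore gives the upper bound.

The path is continuous and runs from large $t$ to $t=0$, so it contains $x(t)$ for every $t>0$. Strictly complementary solutions with different supports lie on different edges. Theorem 3.1 therefore gives the lower bound. The last statement follows from (2.1) and (1.2). □

Thus no covering vector chosen independently of $M$ has a smaller exponent than $e$. For $d=e$, the worst case is polynomial in $n$ if and only if $\kappa=1+O(\sqrt{(\log n)/n})$ as $n\to\infty$.

**Example 3.1** Let $\kappa=2$, so that $\delta=1/3$. For $d=e$, the worst case is $2^{n/9}$ pivots up to a polynomial factor. For $d=(1,2,\dots,n)^T$, summing squares gives $k(d,\delta)=\delta^{2/3}n+O(1)$. The exponent then rises to $9^{-1/3}n\approx0.48n$.

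## 4 Matrix $M$ with the restricted isometry property

We first show that the symmetric part of a positive definite matrix does not control the path.

**Theorem 4.1** *Let $n\ge2$, let $H$ be symmetric positive definite, and let $d_1\ne0$. There is a matrix $M$ with $M+M^T=H$ that has property $(\{1\},d)$.*

*Proof* The entries below the diagonal of a matrix $A$ with $A+A^T=H$ can be chosen freely. Choose the first column of $A$ to be $H_{11}d/(2d_1)$. Then $d=Ay$ for a non-zero multiple $y$ of $e_1$.

Let $K=\{2,\dots,n\}$. Adding a skew-symmetric matrix to $A_{KK}$ adds the same matrix to the Schur complement of $A_{11}$. We may therefore make that Schur complement upper triangular. Now apply Lemma 3.2 with the minus sign. □

For $H=I$ and $d=e$, all restricted isometry and restricted orthogonality constants in [2, Theorem 4.1] are zero, and the unique solution of LCP$(q,M)$ is $e_1$. Nevertheless, all $2^{n-1}$ index sets containing 1 occur as supports of solutions of LCP$(q+te,M)$ with $0<t<\bar t$. In particular, the sparsity rises from 1 to $n$, and the Lemke algorithm takes at least $2^{n-1}$ pivots.

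Symmetry of $M$ does not prevent exponential growth.

**Theorem 4.2** *Fix an integer $m\ge1$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, some symmetric positive definite $M\in\mathbb R^{n\times n}$ has RIP constant $\delta_m\le\delta$ and the following property. For every $\bar t>0$ there is $q$ such that $e_1$ solves LCP$(q,M)$, while the problems LCP$(q+te,M)$, $0<t<\bar t$, have strictly complementary solutions with at least $2^{cn}$ distinct supports, each of size at least $cn$.*

*Proof* Put
$$\gamma=\frac{\delta}{39\sqrt m},\qquad\ell=\lfloor\gamma^4n/3\rfloor,\qquad\ell'=n-1-\ell,\qquad\beta=\frac\gamma{\sqrt\ell},\qquad u=\frac e{\sqrt{\ell'}}\in\mathbb R^{\ell'}.$$
For large $n$ we have $\ell'\ge\ell/\gamma^4$ and $k:=\lceil\gamma^2\ell\rceil-1\ge1$. Theorem 3.1 gives a symmetric $M'\in\mathbb R^{\ell\times\ell}$ with $\|M'-I\|<\gamma$ and a vector $q'$. The problems LCP$(q'+\tau e,M')$, $0<\tau<1$, have strictly complementary solutions with $2^k$ distinct supports, each of size at least $\ell-k$. Define
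$$M=\begin{pmatrix}\beta&2\beta e^T&u^T\\2\beta e&M'+5\beta ee^T&0\\u&0&I+\frac5\beta uu^T\end{pmatrix}.$$

For $h=(\xi,x,y)$, write $X=e^Tx$ and $Y=u^Ty$. Then
$$h^TMh=5\beta\Big(X+\frac{2\xi}5\Big)^2+\frac5\beta\Big(Y+\frac{\beta\xi}5\Big)^2+x^TM'x+\|y\|^2,$$
so $M$ is positive definite.

To check the RIP, let $\|h\|=1$ and $\|h\|_0\le m$. Then $|X|\le\sqrt m$ and $|Y|\le\sqrt{m/\ell'}\le\gamma\beta\sqrt m$. We have
$$Mh=\begin{pmatrix}0\\x\\y+\xi u\end{pmatrix}+\begin{pmatrix}\beta\xi+2\beta X+Y\\\beta(2\xi+5X)e+(M'-I)x\\(5Y/\beta)u\end{pmatrix}.$$
The first vector has squared norm $1+2\xi Y$, so its norm is within $2\gamma\sqrt m$ of 1. The three blocks of the second have norms at most $4\gamma\sqrt m$, $8\gamma\sqrt m$ and $5\gamma\sqrt m$, so its norm is at most $11\gamma\sqrt m$. Hence $\big|\|Mh\|-1\big|\le\delta/3$, which gives $\delta_m\le\delta$.

It remains to choose $q$. Take $T_1\ge1$ with $q'+T_1e>0$. For $T_2,\lambda>0$, let
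$$q=-Me_1+\lambda(0,\ q'+T_1e,\ T_2e).$$
Then $e_1$ solves LCP$(q,M)$. For each of the $2^k$ solutions $x'$ above, with parameter $\tau$, set
$$\theta=T_1-\tau+\beta e^Tx'>0,\qquad\xi=-2e^Tx'-\theta/\beta,\qquad\hat x=e_1+\lambda(\xi,x',0).$$
Direct calculation gives
$$M\hat x+q+\lambda\theta e=\lambda\big(0,\ M'x'+q'+\tau e,\ \xi u+(T_2+\theta)e\big).$$
Choose $T_2$ so large that the last block is positive for every $x'$. Then choose $\lambda$ so small that $1+\lambda\xi>0$ and $\lambda\theta<\bar t$ for every $x'$. Each $\hat x$ is a strictly complementary solution at $t=\lambda\theta$. Both $k$ and $\ell-k$ grow linearly in $n$, which proves the theorem. □

**Remark 4.1** Restricted orthogonality constants satisfy $\theta_{s,s'}\le\delta_{s+s'}$ [1], and symmetric positive definite matrices are column adequate. For suitable $m$ and $\delta$, these examples therefore satisfy all assumptions of [2, Theorem 4.2]. In contrast, Lasso solutions for exact measurements of an $s$-sparse vector have $O(s)$ non-zero entries under a suitable RIP [6]. There the RIP concerns a factor $A$ of $M=A^TA$, so it controls the principal submatrices of $M$.

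Under a condition of this second kind, the exponent depends on the sparsity instead of $n$.

**Theorem 4.3** *Fix $\delta\in(0,1)$. Let $s\ge1$ be an integer, and put*
$$m=\Big\lceil\frac{s+1}{1-\delta^2}\Big\rceil,\qquad\nu=\frac{\delta^2s}{1-\delta^2}.$$
*Suppose that $M$ is symmetric positive semi-definite, that $\|M_{TT}-I\|\le\delta$ whenever $|T|\le m$, and that LCP$(q,M)$ has a solution $\bar x$ with $\|\bar x\|_0\le s$.*

(i) *For each $t>0$, LCP$(q+te,M)$ has a unique solution. These solutions have at most $C_\delta\,n\,s^5\,2^\nu$ distinct supports, where $C_\delta$ depends only on $\delta$.*

(ii) *For every $n\ge m$, some instance satisfying these assumptions has at least $2^{\nu-1}$ distinct supports for $t>0$.*

*Proof* (i) Rescale $t$ so that $d=e/\sqrt m$. Let $k=\lceil\delta^2m\rceil-1$, and define $L,\Delta,\eta,\varepsilon$ from $\delta$ and this $k$ as in Sect. 2. The choice of $m$ gives $m-s\ge k+2$.

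Let $S$ be the support of $\bar x$, and let $a=\bar x-(M\bar x+q)$. For $T\supseteq S$ with $|T|\le m$, the subproblem LCP$(q_T+td_T,M_{TT})$ satisfies $\|M_{TT}-I\|\le\delta$, $\|d_T\|\le1$ and $z(0)=a_T$.

Define $V$ by (2.4), summing over all $n$ indices. Cut $(0,\infty)$ into at most $1+n(L+4)/\varepsilon$ relatively closed intervals on which $V$ varies by at most $\varepsilon$. The function (2.4) of each subproblem varies no more than $V$. The proof of Lemma 2.3 uses only $\varepsilon<1$ and $3\Delta\varepsilon=\frac67\eta$ about $\varepsilon$ and $\eta$. Hence its conclusion holds, with $t_0=0$, for every subproblem on each of these intervals.

Call $t>0$ *good* if the full problem has a solution at $t$ whose support, together with $S$, has fewer than $m$ elements. All large $t$ are good, because $x=0$ is then a solution. Suppose that one of the intervals, $W$, contains a good point $t'$, with solution $x'$ and slack $w'$. Put
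$$T=S\cup\{i:\ w_i'\le\eta t'\}.$$
This set contains the support of $x'$.

We claim that $|T|<m$. Otherwise, choose $T'\subseteq T$ of size $m$ containing $S$ and the support of $x'$. In the subproblem on $T'$, the chord slope between $0$ and $t'$ satisfies
$$g_i=(a_i-x_i'+w_i')/t'\le\eta\qquad\text{for }i\in T'\setminus S .$$
There are at least $k+2$ such indices. Since $\|d_{T'}\|=1$ and $k(d_{T'},\delta)=k$, this contradicts Lemma 2.1(ii).

For $j\notin T$, consider the subproblem on $T\cup\{j\}$. It has $z_j(t')<-\eta t'$. By Lemma 2.3, $z_j$ has no zero in $W$, so it is negative throughout $W$. The solution of this subproblem is therefore the solution of the subproblem on $T$, extended by zero, and it has $w_j>0$.

This holds for all $j\notin T$. Thus the solution on $T$, extended by zeros, solves the full problem for every $t\in W$, with positive slack outside $T$. For symmetric positive semi-definite $M$, all solutions have the same slack [3, Theorem 3.1.7]. Every solution is therefore supported in $T$, and so the solution is unique.

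In particular, all points of $W$ are good. Adjacent intervals share an endpoint, so the argument applies to every interval in turn. By Theorem 2.1 for the subproblem on $T$, each interval contributes at most $255m^2(k+2)^{3/2}2^k$ supports. Multiplying by the number of intervals, and using $m=O_\delta(s)$ and $k\le\nu+O_\delta(1)$, proves (i).

(ii) Let $k'=\lceil\nu\rceil-1$. If $k'=0$, take $M=I$ and $q=-e_1$. Otherwise $k'<\delta^2(s+k')$, and Theorem 3.1 applies in dimension $s+k'\le m$ with $d=e$ and $|S|=s$. Pad the matrix with an identity block and $q$ with positive entries. □

## 5 Portfolio selection

**Theorem 5.1** *Let $\kappa>1$ and $k=\lceil n(\kappa-1)^2/(\kappa+1)^2\rceil-1$. Over all return vectors $r$ and all positive definite covariance matrices $C$ of condition number at most $\kappa$, the largest number of distinct supports of optimal solutions of (1.4), as $\rho$ varies, lies between*
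$$2^k\qquad\text{and}\qquad765\,n^2(k+2)^{3/2}2^k .$$

*Proof* The constraints of (1.4) are linear, so an optimal $x$ solves LCP$(\mu r+\lambda e,C)$ for some multipliers $\mu$ and $\lambda$. A positive multiple of $x$ therefore solves LCP$(q+te,C)$ for some $t\in\mathbb R$ and some $q\in\{r,-r,0\}$. Applying Theorem 2.1 three times gives the upper bound.

The lower bound is trivial for $k=0$. For $k\ge1$, take $M$ and $q$ from Theorem 3.1 with $d=e$, $\delta=(\kappa-1)/(\kappa+1)$ and $|K|=k$. Put $C=M$ and $r=-q$. For each of the $2^k$ solutions $x(t)$ given by that theorem, the portfolio $\hat x=x(t)/e^Tx(t)$ satisfies the optimality conditions of (1.4) with $\rho=r^T\hat x$. It is thus the unique optimal portfolio for that return. □

For example, covariance matrices of condition number at most 3 allow $2^{n/4}$ different optimal selections of assets, and no more, up to a polynomial factor.

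**Remark 5.1** We do not claim that the polynomial factors in our upper bounds are optimal. The lower bounds apply to methods that follow the whole path. They do not restrict other ways of solving the convex programs in the two-phase method of [2].

## References

1. Candès, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inform. Theory **51**, 4203–4215 (2005)
2. Chen, X., Xiang, S.: Sparse solutions of linear complementarity problems. Math. Program. **159**, 539–556 (2016)
3. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
4. Donoho, D.L., Tsaig, Y.: Fast solution of $\ell_1$-norm minimization problems when the solution may be sparse. IEEE Trans. Inform. Theory **54**, 4789–4812 (2008)
5. Fathi, Y.: Computational complexity of LCPs associated with positive definite symmetric matrices. Math. Program. **17**, 335–344 (1979)
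6. Foucart, S., Tadmor, E., Zhong, M.: On the sparsity of LASSO minimizers in sparse data recovery. Constr. Approx. **57**, 901–919 (2023)
7. Li, Y., Singer, Y.: The well tempered Lasso. arXiv:1806.03190 (2018)
8. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of the 29th International Conference on Machine Learning (2012)
9. Markowitz, H.M.: Portfolio Selection: Efficient Diversification of Investments. Wiley, New York (1959)
10. Murty, K.G.: Computational complexity of complementary pivot methods. Math. Program. Study **7**, 61–73 (1978)
11. Pang, J.-S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study **25**, 13–27 (1985)
12. Schmelzer, T., Hastie, T.: The critical line algorithm and the constrained LASSO: one curve, two literatures. arXiv:2609.25704 (2026)
13. Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026)
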